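# A Short Proof for Capacitated Online Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jain, Krishnan, Ghalme and Hemachandra state that a stream of $n$ points with aspect ratio $\delta$ can be clustered online, under capacity $\alpha n/k$, with $O(k\log k+\frac{k}{\alpha}\log n\log(n\delta))$ centers and a constant times the optimal cost, both in expectation. We give a short, self-contained proof of this guarantee. It evaluates one potential function at two counters, and needs no waiting-time lemma, critical round or tail estimate. The printed statement requires two corrections, and we show by counterexample that it is false without them. The algorithm has to lower its opening price from time to time, and the approximation constant has to depend on $\alpha$. With $k$ in place of $k/\alpha$ in the center bound, the same proof gives ratio 12 for $k$-median and 24 for $k$-means at every capacity.

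**Keywords:** Capacitated Clustering, Online Algorithm, Potential Function, Approximate Counting

## 1 Introduction

Centroid-based clustering asks for $k$ centers that are close to the data. When a center represents a resource, such as a depot or a salesperson, it can serve only a limited number of points. When the data also arrive online, each point must at once become a center or join an earlier center that has room, and the decision is final. A bounded approximation ratio then requires more than $k$ centers, and the question is how many.

Gupta et al. [9] answer with an algorithm called `COCA`. For capacity $\alpha n/k$ and optimal offline cost $W^*$, their main result (Theorems 5 and 6 of [9]) reads

$$\mathbb E|C|=O\Big(k\log k+\frac k\alpha\log n\log(n\delta)\Big),\qquad \mathbb E[W]=O(W^*). \tag{1}$$

The second bound treats $\alpha$ as a constant: its proof ends by absorbing a factor of $\alpha$.

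That proof extends the one by Liberty, Sriharsha and Sviridenko [11], which is the shortest earlier analysis of this type of algorithm known to us. In both, the price of opening a center doubles in rounds. One identifies a critical round and counts the openings after it, ring by ring. A separate lemma bounds the cost of waiting for a center in each ring. Markov's inequality and a geometric series then bound the final price.

We replace these steps by one observation. Call a point *covered* if its ring already contains a center with room. If only covered openings were counted, their expected total price would be $O(W^*)$. The other openings are, deterministically, few enough to fit in a constant number of rounds, so they add only a constant number of doublings.

Our **contributions** are as follows.

1. We turn this observation into one lemma (Lemma 2), which analyzes the semi-online algorithm of [9] without changing it.
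2. We prove (1) for `COCA` with restarts and a simpler initialization (Theorems 5 and 6). The center bound is uniform in $\alpha$, and its term $k\log k$ improves to $k$. The proof covers every metric space, every arrival order and every finite exponent $p\ge 1$, with $n$ unknown.
3. We show that the printed result cannot be proved verbatim. Unmodified `COCA` has ratio $\Omega(\log n/\log\log n)$ even for $\alpha=1$ (Proposition 7). Moreover, no algorithm achieves (1) with both constants independent of $\alpha$ (Proposition 8).

**Organization:** Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 treat the semi-online and online algorithms. Section 6 gives the counterexamples, and Section 7 concludes. The proof of the main result consists of Claim 1, Lemma 2 and Section 5.1.

## 2 Related Work

**Online facility location:** The randomized opening rule, the use of rings, and the comparison of assignment cost with opening price are due to Meyerson [12]. Cohen et al. [5] develop the last of these in martingale form. Charikar, O'Callaghan and Panigrahy [4] raise the price geometrically to solve $k$-median on streams. We cut rings by rank rather than by radius, an idea also used by Braverman et al. [3].

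**Online clustering:** Without capacities, Liberty et al. [11] obtain a constant ratio when $n$ is known and $O(\log n)$ otherwise. Bhaskara and Ruwanpathirana [1] obtain a constant ratio for the online selection of centers. Bhattacharjee et al. [2] obtain constant-factor bounds with high probability for unknown $n$, using rounds of about $k\log^5 n$ openings in a model where centers can be deleted.

**Other works:** Our potential is, up to scaling and a shift, the estimator of Morris's approximate counter [13] in its floating-point form [7]. Repeatedly squaring a guess for $n$ is a standard streaming device (see, for example, [6]). Our counterexamples adapt the converging sequences of Fotakis [8] and the geometrically growing instances of Lattanzi and Vassilvitskii [10]. The ingredient we have not seen elsewhere is the comparison of two counters in Lemma 2. No result from these papers is used as a black box.

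## 3 Preliminaries

Let $X=(x_1,\dots,x_n)$, with $n\ge\max(k,2)$, be a stream in a metric space with distance $d$. The stream is arbitrary but fixed in advance, and several points may share a location. Its aspect ratio $\delta$ is the largest distance divided by the smallest nonzero distance, or $1$ if all points coincide. Fix $1\le p<\infty$. Logarithms are binary, and from now on $O(\cdot)$ hides dependence on $p$ only.

**Definition 1** (Objective Cost). *An assignment $\phi$ of points to centers has cost $W=\sum_{x\in X}d(x,\phi(x))^p$. We write $W(Y)$ for the part contributed by $Y\subseteq X$.*

The definition in [9] takes the $p$-th root of this sum, and the proofs there suppress $p$. By Jensen's inequality, an expected ratio $\rho$ for $W$ gives an expected ratio $\rho^{1/p}$ for its root.

Every center has integer capacity $\gamma=\alpha n/k$, where $1\le\alpha\le k$. A center is *full* once $\gamma$ points are assigned to it, and *vacant* before that. We count a center as assigned to itself, although the proofs work under either convention. The only fact about capacities that we need is that

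$$\text{at most } n/\gamma\le k \text{ centers ever become full.} \tag{2}$$

Fix an optimal capacitated $k$-clustering. Let $W^*$ be its cost and $W^*(Y)$ the part contributed by $Y$. The following claim is Cauchy's condensation argument.

**Claim 1.** *Any set $Y$ of at most $m$ stream points can be partitioned into at most $k(1+\log m)$ sets, called rings, such that*

$$\sum_{x\in Y}\Delta(x)^p\le 2^{p+1}W^*(Y),$$

*where $\Delta(x)$ is the diameter of the ring containing $x$.*

*Proof.* In each optimal cluster, list the points of $Y$ as $y_1,y_2,\dots$ so that their distances to the optimal center satisfy $a_1\ge a_2\ge\cdots$. The rings are the sets $\{y_i:2^\tau\le i<2^{\tau+1}\}$ for $\tau\ge0$. Every index in the ring of $y_i$ is at least $\lceil i/2\rceil$, so $\Delta(y_i)\le 2a_{\lceil i/2\rceil}$. Take $p$-th powers and sum, noting that each $a_j$ occurs at most twice. □

## 4 Capacitated Semi-Online Clustering Algorithm (CSCA)

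Both algorithms are built from the routine below, in which the price doubles after every $Q$ openings.

**Algorithm 1** `Run`$(Y,Q,f_0)$

**Input:** a segment $Y$ of the stream, a positive integer $Q$, and a price $f_0>0$. Centers opened earlier remain available. Write $f_i=2^{\lfloor i/Q\rfloor}f_0$.

1. Set $q\leftarrow0$.
2. For each arriving $x\in Y$:
   - Let $D$ be the minimum of $d(x,c)^p$ over vacant centers $c$, or $\infty$ if there is none.
   - With probability $\pi=\min(D/f_q,1)$, open $x$ as a center and set $q\leftarrow q+1$.
   - Otherwise assign $x$ to a nearest vacant center.

The routine never violates a capacity. In the semi-online setting, $n$ and a bound $0<w^*\le W^*$ are known. The algorithm `CSCA` of [9] opens $x_1$ and applies `Run` to the remaining points with

$$Q=\Big\lceil \frac{3k}{\alpha}(1+\log n)\Big\rceil,\qquad f_0=\frac{\alpha w^*}{k\log n}.$$

These values satisfy $w^*\le Qf_0\le 8w^*$.

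### 4.1 Theoretical Results

Let $\Phi(i)=Qf_0+\sum_{j<i}f_j$, which is $Qf_0$ plus the price of the first $i$ openings. The first $Q$ prices equal $f_0$, and $f_{j+Q}=2f_j$. Hence

$$\Phi(i+Q)=2\Phi(i). \tag{3}$$

**Lemma 2.** *Suppose $|Y|\le m$ and $Q\ge\frac{3k}{\lambda}(1+\log m)$ for some $\lambda\ge1$. Whatever centers exist when `Run` starts, its cost and its final counter $q$ satisfy*

$$\mathbb E[W(Y)]\le\mathbb E[\Phi(q)]\le 2^{\lceil\lambda\rceil}\big(Qf_0+2^{p+1}W^*(Y)\big).$$

*Proof.* Condition on the history before a point $x$ is processed. The expected increase of $\Phi(q)$ is $\pi f_q=\min(D,f_q)$. The cost of $x$ is at most this amount, because $x$ pays $0$ or $D$, and can pay $D$ only when $D<f_q$. Summing over $x$ proves the first inequality.

Take the rings of Claim 1. Call $x$ *covered* if its ring contains a vacant center when $x$ arrives. Let a second counter $v$ record the number of covered points opened so far, so that $v\le q$ at all times. An uncovered point leaves $\Phi(v)$ unchanged. A covered point increases it, in conditional expectation, by

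$$\pi f_v\le\pi f_q\le D\le\Delta(x)^p.$$

By Claim 1, the final value of $v$ therefore satisfies

$$\mathbb E[\Phi(v)]\le Qf_0+2^{p+1}W^*(Y).$$

Among the uncovered points opened in one ring, all but the last become full, since otherwise the last would have been covered. By (2),

$$q-v\le k(1+\log m)+k\le\lceil\lambda\rceil Q.$$

Now (3) gives $\Phi(q)\le2^{\lceil\lambda\rceil}\Phi(v)$, which proves the second inequality. □

The semi-online guarantees follow at once. They are not needed in Section 5.

**Theorem 3.** *`CSCA` opens $O\big(k\log n+\frac k\alpha\log n\log\frac{W^*}{w^*}\big)$ centers in expectation.*

*Proof.* By (3), $\Phi(q)\ge2^{\lfloor q/Q\rfloor}w^*$, so $q\le Q\big(1+\log(\Phi(q)/w^*)\big)$. Jensen's inequality and Lemma 2 with $\lambda=\alpha$ give $\mathbb E[q]=O\big(Q(\alpha+\log(W^*/w^*))\big)$. □

Theorem 2 of [9] omits the term $k\log n$. For fixed $\alpha$, the second term absorbs it whenever $W^*\ge2w^*$.

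**Theorem 4.** *`CSCA` has expected cost at most $2^{\lceil\alpha\rceil}(8+2^{p+1})W^*$.*

*Proof.* Apply Lemma 2 with $\lambda=\alpha$ and use $Qf_0\le8W^*$. □

## 5 Capacitated Online Clustering Algorithm with Restarts

Now neither $n$ nor $w^*$ is known. The original `COCA` opens the first $H_k=k\log k$ points and takes $w^*$ to be the cost of a $k$-clustering of them. It then uses the opening rule of Algorithm 1 with initial price $\alpha w^*/(k\log H_k)$. The price doubles whenever the number of openings in the current round reaches $\frac{3k}\alpha(1+\log\hat n)$, where $\hat n\le2n$ is a running estimate of the length.

This price never decreases, although a price that suits a short prefix can be too high for a long stream. We instead square the length estimate whenever it is used up, and reset the price each time. The parameter $\lambda$ below plays the role of $\alpha$ in the length of a round. The choice $\lambda=\alpha$ gives (1).

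**Algorithm 2** `COCA` with restarts

**Input:** the stream, $k$, the capacity $\gamma$, and $\lambda\in[1,k]$. The algorithm stops when the stream ends.

1. *Warm-up.* Until $k+1$ distinct locations have been processed, assign each point to a vacant center at its own location, or open it if there is none.
2. Let $w$ be the smallest nonzero value of $d(x,y)^p$ among these points.
3. For $j=0,1,2,\dots$:
   - Set $m_j=2^{2^j}$ and $Q_j=\lceil\frac{3k}\lambda(1+\log m_j)\rceil$.
   - Process the block $Y_j$ of the next $m_j$ points by `Run`$\big(Y_j,\,Q_j,\,w/(m_jQ_j)\big)$.

Every point is handled on arrival. Only the centers, their loads and a few numbers are stored. The capacity is used only to test whether a center is full, so the algorithm does not infer $n$ from $\gamma$.

### 5.1 Theoretical Results

**Theorem 5.** *The set $C$ of centers opened by Algorithm 2 satisfies*

$$\mathbb E|C|=O\Big(k+\frac k\lambda\log n\log(n\delta)\Big).$$

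*Proof.* At each warm-up location, all warm-up centers but the last are full. By (2), the warm-up therefore opens at most $2k+1$ centers. Call a later opening *forced* if $D=\infty$. The center opened just before a forced opening is full, so there are at most $k$ forced openings.

Whenever $D$ is finite, $D\le w\delta^p$. After $Q_j\lceil\log(m_j^2Q_j\delta^p)\rceil$ openings in block $j$, the price is at least $m_jw\delta^p$. Each remaining point of the block then causes an unforced opening with probability at most $1/m_j$, which adds at most one center in expectation.

Every nonempty block has $m_j\le n^2$, because $m_0=2$, and block $j\ge1$ starts only after a block of $\sqrt{m_j}$ points. Thus block $j$ has $O(Q_j\log(n\delta))$ unforced openings in expectation. Finally, $\log m_j$ doubles with $j$, so $\sum_jQ_j=O(\frac k\lambda\log n)$ over the nonempty blocks. □

**Theorem 6.** *The cost $W$ of Algorithm 2 satisfies*

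$$\mathbb E[W]\le3\cdot2^{p+\lceil\lambda\rceil}\,W^*.$$

*Proof.* The warm-up costs nothing, so assume that it finishes. Two of its $k+1$ locations contain points of the same optimal cluster. One of these points is at distance at least $w^{1/p}/2$ from the optimal center, so $w\le2^pW^*$. Apply Lemma 2 to each block, conditioned on the history before it. The blocks are fixed and disjoint, and $\sum_j1/m_j\le1$. Hence

$$\mathbb E[W]\le2^{\lceil\lambda\rceil}\sum_j\Big(\frac w{m_j}+2^{p+1}W^*(Y_j)\Big)\le2^{\lceil\lambda\rceil}\big(2^p+2^{p+1}\big)W^*.\qquad\square$$

Taking $\lambda=\alpha$ proves (1), with a cost constant that depends only on $\alpha$ and $p$. Taking $\lambda=1$ gives $O(k\log n\log(n\delta))$ centers at every capacity, with ratio 12 for $k$-median and 24 for $k$-means. This includes the uncapacitated case $\alpha=k$, where it removes the factor $\log n$ from the cost bound of [11, Theorem 4] while keeping that paper's center bound.

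The argument for Theorem 5 also proves the center bound in (1) for unmodified `COCA`. Assume, as [9] does, that $w^*$ is at least a constant times the smallest nonzero $d(x,y)^p$. After $O(\log(n\delta))$ rounds of $O(\frac k\alpha\log n)$ openings each, the price exceeds $n\max d(x,y)^p$. At most one further unforced opening is then expected.

## 6 Counterexamples and Discussion

This section justifies our two departures from the printed statement. Both examples lie on the real line and use $p=1$.

**Need for a Modified Algorithm:** The proof of Theorem 6 in [9] needs the expected final price to be $O(\alpha W^*/(k\log n))$. In the next example, the initial price is already of order $W^*$.

**Proposition 7.** *For $k=4$ and $\alpha=1$, there are arbitrarily long streams on which unmodified `COCA` has $\mathbb E[W]=\Omega(\log n/\log\log n)\cdot W^*$.*

*Proof.* Let $m\ge48$ be an integer and put $z_j=m^{-j-1}$. Begin with the $H_4=8$ points $z_0,1,2,\dots,7$. For $j=1,\dots,m$, continue with a batch of $m^j$ copies of $z_j$. Finish with seven times as many zeros as there are points so far. Then $n=\Theta(m^m)$, and no center fills before the zeros arrive. Using four of the zeros as centers shows that $W^*\le\sum_tx_t\le30$.

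The first eight points are at mutual distance at least $1/2$. Hence $w^*\ge1/2$, and the price is always at least $1/24$. Since $z_0$ is a center, each batch point has $D\le1/m$ and is opened with probability $\pi\le24D\le1/2$. Its conditional expected cost is $(1-\pi)D\ge\pi/48$. So the number $N$ of batch points opened satisfies $\mathbb E[N]\le48\,\mathbb E[W]$.

If batch $j$ has no opening, it costs at least $m^j(z_{j-1}-z_j)\ge1/2$. Thus $m\le N+2W$, and $\mathbb E[W]\ge m/50=\Omega(\log n/\log\log n)$. □

**Dependence on the Capacity Parameter:** The factor $1/\alpha$ in the center bound must be paid for in the cost, whatever algorithm is used.

**Proposition 8.** *Let $\alpha=k\ge2$, $n=k^2$ and $\rho\ge1$. Suppose an online algorithm has $\mathbb E[W]\le\rho W^*$ on all streams of length $n$. Then it opens at least $k(k-1)/2$ centers in expectation on some such stream with $\log\delta=O(k\log(\rho k))$.*

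*Proof.* Put $M=4\rho k^3$. For $1\le j\le k$, phase $j$ consists of the points $M^j,2M^j,\dots,(k-1)M^j$. Let $X_j$ be the first $j$ phases, followed by zeros up to length $n$. Placing centers at zero and at the points of phase $j$ shows that the optimal cost of $X_j$ is at most $k^3M^{j-1}=M^j/(4\rho)$. The algorithm's expected cost on $X_j$ is therefore at most $M^j/4$.

Each point of phase $j$ is at distance at least $M^j/2$ from all earlier points. On $X_j$, it must therefore be opened with probability at least $1/2$. The same holds on $X_k$, which agrees with $X_j$ through phase $j$. Summing over the phases gives the claim for $X_k$, whose aspect ratio is at most $kM^k$. □

On this stream, the center bound in (1) is $O(k\log k\log(\rho k))$. An algorithm that meets that bound uniformly in $\alpha$ must therefore have $\rho\ge2^{\Omega(\alpha/\log\alpha)}$ as $\alpha=k$ grows. This rules out an absolute constant, and also the linear dependence on $\alpha$ that appears inside the proof in [9]. As a function of $\alpha$, the factor $2^{\lceil\alpha\rceil}$ from Theorem 6 is optimal up to a logarithmic factor in the exponent.

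## 7 Conclusion

The cost analysis of capacitated online clustering reduces to evaluating one potential at two counters. Capacities enter only through the fact that at most $k$ centers become full, and restarts remove the need to know $n$. This proves the guarantee of [9] after two necessary corrections. We leave open whether a comparably simple algorithm achieves a constant ratio with $O(k\log(n\delta))$ centers.
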